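# Which Local Monitors Reveal a Conserved Charge? A Classification for the Lattice Burgers Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which local observables can be monitored without revealing a conserved charge. We answer this question for the stationary one-dimensional lattice Burgers equation (the Sasamoto–Spohn model, with real-valued charges). An arbitrary nonconstant local polynomial of the density is recorded at every site, through Gaussian white noise of any strength. There are exactly two outcomes. If the dynamics is linear, and the observable is invariant under uniform shifts of the density or under its reflection about the mean, the conditional structure factor stays diffusive. In every other case it is bounded above and below by multiples of the $z=1$ free-boson propagator, uniformly for large system size $L$, and the total charge is learned to fixed accuracy in a time of order $L$. Thus no such monitor is irrelevant when the Burgers nonlinearity is present. This includes the density gradient, which is irrelevant by power counting at the Kardar–Parisi–Zhang fixed point but reveals the density through a Doppler shift. The proofs use no replicas.

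## I. Introduction

An observer who collects noisy local data from a many-body system gradually learns its conserved charges. This process, called charge sharpening, was first studied in monitored quantum circuits [1–3]. When the charge density is weakly measured, the remaining uncertainty is described by a free boson with dynamical exponent $z=1$, the "charge-fuzzy" phase.

Gopalakrishnan, McCulloch and Vasseur [4], and independently Nahum and Jacobsen [5], obtained this description from classical fluctuating hydrodynamics. Later work has treated current large deviations under density monitoring [6], the hydrodynamics of charge records [7], and non-Abelian charges [8].

Reference [4] also varied the monitored observable, and sorted the possibilities by power counting. Density monitoring is relevant at both the diffusive and the Kardar–Parisi–Zhang (KPZ) fixed points. Gradient monitoring is marginal at the first and irrelevant at the second, with eigenvalue $-1/2$. This suggests that a driven fluid can be watched through a large class of local probes without its hydrodynamic modes being disclosed. How large is that class?

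We show that, for the lattice Burgers equation and nonconstant local polynomial observables, it is empty. Every such monitor gives conditional density correlations comparable to those of the free boson, at every mean density and every positive monitoring strength. For linear diffusion the same holds, with exactly two families of exceptions: functions of gradients, and observables that are even about the mean density. The two special cases singled out in Ref. [4] therefore represent all the exceptions.

Power counting misses this because it treats the record as a linear signal. The observer can also correlate readings taken at different times, and so measure the drift velocity of short-wavelength fluctuations. In a Burgers fluid that velocity is proportional to the density. The closest earlier observation is in Ref. [4] itself: for bounded charges, one reading of a lattice gradient also constrains the squared charge. That static effect is absent here, since the equal-time law of the gradients does not depend on the mean density.

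Several of our tools are borrowed. Observability criteria built from the generator and the measured function appear in Refs. [9,10]. The commutator calculus comes from estimation algebras [11]. Our upper bounds adapt the multiscale Boltzmann–Gibbs argument of Gonçalves and Jara [12], and our lower bounds are of Bobrovsky–Zakai type [13]. The new steps are to decide observability of the density for all local polynomial monitors at once, and to turn it into bounds that are uniform in $L$. We know of no earlier classification of this kind.

Section II states the results. Section III contains the algebraic argument, and Sec. IV converts it into a statistic of the record. Section V bounds the conditional correlators. Two estimates are proved in the appendices.

## II. Setup

### A. Dynamics and measurement record

Real charges $\rho_x$ on a ring of $L$ sites evolve by

$$d\rho_x=dJ_{x-1}-dJ_x,\qquad dJ_x=j_x\,dt+\sqrt2\,dW_x,$$

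$$j_x=\rho_x-\rho_{x+1}+\frac{\lambda}{6}\left(\rho_x^2+\rho_x\rho_{x+1}+\rho_{x+1}^2\right),\tag{1}$$

where the $W_x$ are independent Brownian motions. This is the Sasamoto–Spohn discretization of the stochastic Burgers equation [14,15]. Writing $\partial_x=\partial/\partial\rho_x$ and $\mathsf d_x=\partial_{x+1}-\partial_x$, its generator is

$$\mathcal L=\sum_x\left(j_x\mathsf d_x+\mathsf d_x^2\right).$$

The nonlinear drift is divergence free and preserves $\sum_x\rho_x^2$. Hence solutions are global, and independent Gaussian charges of mean $u$ and variance one form a stationary state. Time reversal sends $\lambda$ to $-\lambda$. We work in this state, write $\mathbb E_u$ or $\mathbb E$ for expectations, and set

$$Q_\Lambda=\sum_{x\in\Lambda}(\rho_x-u).$$

The conserved total over the ring is denoted $Q$.

A *monitor* is a nonconstant polynomial $O$ in finitely many charges. Translation by $x$ is denoted $\tau_x$, and $O_x=\tau_xO$. The record $\mathbf m$ consists of the increments of

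$$dY_x=O_x(\rho(t))\,dt+\gamma^{-1/2}dW'_x,\tag{2}$$

where $\gamma>0$ and the $W'_x$ are further independent Brownian motions. We write $Y_x(I)$ for the increment over an interval $I$, and $\mathbf m_I$ for the record during $I$.

The mean conditional variance $\overline{\rm Var}(X|\mathbf m)=\mathbb E|X-\mathbb E[X|\mathbf m]|^2$ is the least mean-square error of any estimate of $X$ from the record. For $\rho(F)=\sum_x\int F_x(t)\rho_x(t)\,dt$, the conditional structure factor is defined by

$$\overline{\rm Var}(\rho(F)|\mathbf m)=\sum_k\int\frac{d\omega}{2\pi}\,|\hat F(k,\omega)|^2S(k,\omega).\tag{3}$$

The spatial Fourier transform is unitary. A priori $S\,d\omega$ is a measure, and the existence of a density for $k\ne0$ is part of our claim.

We put $\kappa=2|\sin(k/2)|$, $\nabla f_x=f_{x+1}-f_x$, and $\|F\|^2=\sum_x\int|F_x|^2dt$. Constants may depend on $(\lambda,u,\gamma,O)$, but not on $L,k,\omega$ or $T$. The symbol $\asymp$ denotes upper and lower bounds with such constants.

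### B. The classification

Call the monitor **protected** if $\lambda=0$ and at least one of the following holds:

- $O$ is invariant under all uniform shifts $\rho\to\rho+c$.
- $O$ is invariant under the reflection $\rho\to2u-\rho$.

**Theorem 1.** Fix $\lambda,u\in\mathbb R$, $\gamma>0$ and an unprotected monitor. There are sites $x_1,\dots,x_m$, disjoint intervals $I_1,\dots,I_m\subset[0,1]$, and $c>0$ such that $Z=\prod_iY_{x_i}(I_i)$ satisfies $|\partial_u\mathbb E_uZ|\ge c$ for all large $L$.

**Theorem 2.** Fix $\lambda,u\in\mathbb R$, $\gamma>0$ and a monitor. The following hold for all large $L$, all $k\ne0$, almost every $\omega$, and $0\le T\le L^3$.

(a) If the monitor is unprotected, then

$$S(k,\omega)\asymp\frac{\kappa^2}{\omega^2+\kappa^2},\qquad\overline{\rm Var}(Q|\mathbf m_{[0,T]})\asymp\frac{L}{1+T}.\tag{4}$$

The mean conditional variance of the Fourier mode $\hat\rho_k(0)$ is $\asymp\kappa$, given either the whole record or only its past.

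(b) If the monitor is protected, then

$$S(k,\omega)\asymp\frac{\kappa^2}{\omega^2+\kappa^4},\qquad\overline{\rm Var}(Q|\mathbf m)=L.\tag{5}$$

### C. An example: gradient monitoring

Take $O_x=\rho_{x+1}-\rho_x$. The equal-time law of this field does not depend on $u$. However, expanding Eq. (1) about $u$ produces the term $\frac{\lambda u}{2}(O_0-O_2)$ in $\mathcal LO_1$, and one finds

$$\mathbb E_u[O_0(0)O_1(t)]=-1+(4+\lambda u)\,t+O(t^2),\qquad t\downarrow0.\tag{6}$$

The product of two neighboring readings therefore measures the density whenever $\lambda\ne0$.

Nonlinear processing of the record is essential. Let $S_0$ be the unconditional structure factor. Inequality (B2) below gives $S_0\le2/\kappa^2$. By the Wiener formula, the best affine estimator has error spectrum

$$\frac{S_0}{1+\gamma\kappa^2S_0}\ge\frac{S_0}{1+2\gamma}.$$

Its mean-square error on $\hat\rho_k(0)$ is thus at least $1/(1+2\gamma)$ for every $k\neq0$. For $\lambda\ne0$, Theorem 2 shows that the optimal error is of order $\kappa$.

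## III. The algebra of a monitor

### A. Commutators

In this section we work on $\mathbb Z$, with polynomials in finitely many charges. Write ${\rm ad}\,X=[\mathcal L,X]$. Let $\mathcal E$ be the smallest unital algebra of differential operators that contains multiplication by every $O_x$ and is closed under $\rm ad$. Let $\mathcal M$ be the polynomials whose multiplication operators lie in $\mathcal E$. It is a translation-invariant algebra.

Define

$$\Gamma(F,G)=\sum_x\mathsf d_xF\,\mathsf d_xG=\sum_x\partial_xF\,(2\partial_x-\partial_{x-1}-\partial_{x+1})G.$$

Then ${\rm ad}\,F=(\mathcal LF)+2\Gamma(F,\cdot)$ and $[{\rm ad}\,F,G]=2\Gamma(F,G)$. Hence $\mathcal M$ is closed under $\Gamma$. If $F$ involves only sites $\le x$ and $G$ only sites $\ge x+1$, then

$$\Gamma(F,G)=-\partial_xF\,\partial_{x+1}G.\tag{7}$$

Take the translate of $O$ whose rightmost variable is $\rho_x$, and let $A_x$ be its derivative in $\rho_x$. Define $B_x$ likewise from the translate whose leftmost variable is $\rho_x$. Both are nonzero. The first involves only sites $\le x$, and the second only sites $\ge x$.

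The response of a polynomial to the density is

$$\ell(P)=\partial_u\mathbb E_uP=\mathbb E[Q_\Lambda P],$$

where $\Lambda$ is any finite set containing the sites of $P$.

**Proposition 3.** For an unprotected monitor, $\ell$ does not vanish identically on $\mathcal M$.

Throughout the next two subsections, we suppose for contradiction that $\ell$ vanishes on $\mathcal M$.

### B. Monitored Burgers equation

Let $\lambda\ne0$. Suppose $F$ involves only sites $\le x-1$ and $G$ only sites $\ge x+1$. The vector fields $\Gamma(F,\cdot)$ and $\Gamma(G,\cdot)$ then commute, so

$$[{\rm ad}\,F,{\rm ad}\,G]=2\Gamma(F,\mathcal LG)-2\Gamma(G,\mathcal LF).$$

Equation (1) gives

$$\partial_x\mathcal LG=\left[1+\tfrac\lambda6(2\rho_x+\rho_{x+1})\right]\partial_{x+1}G,\qquad\partial_x\mathcal LF=\left[1-\tfrac\lambda6(\rho_{x-1}+2\rho_x)\right]\partial_{x-1}F.$$

Using Eq. (7), we obtain

$$[{\rm ad}\,F,{\rm ad}\,G]=-\frac\lambda3\,w_x\,\partial_{x-1}F\,\partial_{x+1}G,\qquad w_x=\rho_{x-1}+4\rho_x+\rho_{x+1}.\tag{8}$$

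Two probes separated by one site thus detect the charge between them, multiplied by factors that depend on the probe. We now remove these factors.

**Step 1: $w_x$ is a ratio of elements of $\mathcal M$.** Let $K$ be the fraction field of $\mathcal M$. It is closed under $\Gamma$, which is a derivation in each argument. For nonzero rational functions, write $P\sim P'$ if $P/P'\in K$. Equations (7) and (8) give

$$A_xB_{x+1}\sim1,\qquad A_{x-1}w_xB_{x+1}\sim1.\tag{9}$$

Hence $s=w_xB_{x+1}/B_x$ belongs to $K$. It involves only sites $\ge x-1$, and $\partial_{x-1}s=s/w_x$. Pairing $s$ in Eq. (7) with the translate of $O$ that ends at $x-2$ gives $A_{x-2}\sim w_x$. The mirror argument, applied to $w_xA_{x-1}/A_x\in K$, gives $B_{x+2}\sim w_x$.

Substituting these into Eq. (9) eliminates the monitor:

$$w_{x-1}w_{x+2}\sim1,\qquad w_{x-1}w_xw_{x+1}\sim1.\tag{10}$$

Dividing consecutive instances of the second relation gives $w_{x-1}\sim w_{x+2}$. The first relation then gives $w_x^2\in K$ for every $x$. Since $\Gamma(w_x,w_{x+1})=-3$,

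$$\Gamma(w_x^2,w_{x+1}^2)=-12\,w_xw_{x+1}\in K.$$

The second relation in Eq. (10) now yields $w_{x-1}\in K$.

**Step 2: the denominator cannot cancel the response.** Choose a nonzero $R\in\mathcal M$ with $Rw_0\in\mathcal M$, involving only sites in $[-r,r]$, where $r\ge1$. Put

$$\Pi=\prod_{x=1}^N(\tau_xR)^2,\qquad\Sigma=\sum_{x=1}^Nw_x,\qquad\Lambda=[1-r,N+r].$$

Both $\Pi$ and $\Pi\Sigma$ lie in $\mathcal M$. Let $\nu$ be the stationary Gaussian measure reweighted by $\Pi/\mathbb E\Pi$. The equations $\ell(\Pi)=\ell(\Pi\Sigma)=0$ imply ${\rm Cov}_\nu(Q_\Lambda,\Sigma)=0$.

Now $\Sigma=6Q_\Lambda+\beta$, where $\beta$ is an affine function of at most $2r+2$ charges, with bounded linear coefficients. By Cauchy–Schwarz,

$$36\,{\rm Var}_\nu(Q_\Lambda)\le{\rm Var}_\nu(\beta).\tag{11}$$

Under $\nu$, the law of one charge given all the others has density $q^2$ with respect to its Gaussian law. Here $q$ is a normalized polynomial of degree at most $(2r+1)\deg R$. These polynomials form a compact set. Conditional second moments are therefore bounded above, and conditional variances are bounded away from zero, uniformly in $N$.

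The first fact gives ${\rm Var}_\nu(\beta)\le C$. Charges spaced $2r+1$ apart are independent given the remaining ones, so the second gives ${\rm Var}_\nu(Q_\Lambda)\ge cN$. This contradicts Eq. (11) for large $N$, and proves Proposition 3 for $\lambda\neq0$.

### C. Monitored diffusion

Let $\lambda=0$, and suppose $O$ is not shift invariant. We show that it must then be invariant under $\rho\to2u-\rho$.

Call $P$ *accessible* if, for every $N$, there is a nonzero polynomial $R$ involving no site of $[-N,N]$ such that $PR\in\mathcal M$. We call $R$ a *reference*. Let $\mathcal A_+\supset\mathcal M$ consist of the polynomials whose references can always be taken in $\mathcal M$. It is a translation-invariant algebra. When two references appear, we choose the second far beyond the first.

We use three properties.

1. The accessible polynomials and $\mathcal A_+$ are each closed under $\Gamma$, because $\Gamma(PR,P'R')=RR'\,\Gamma(P,P')$.
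2. If $PR\in\mathcal A_+$ for arbitrarily distant nonzero $R\in\mathcal A_+$, then $P\in\mathcal A_+$. Indeed, if $R',R''\in\mathcal M$ are references for $PR$ and $R$, then $RR'R''\in\mathcal M$ is a reference for $P$.
3. $\ell$ vanishes on $\mathcal A_+$. For a distant reference $R\in\mathcal M$, independence gives $0=\ell(PR^2)=\ell(P)\,\mathbb ER^2$.

Let $\Delta$ be the lattice Laplacian and $\pi_x=\rho_x-2\partial_x$. Direct computation gives

$${\rm ad}\,\rho_x=(\Delta\pi)_x,\qquad{\rm ad}\,\pi_x=(\Delta\rho)_x.\tag{12}$$

**Step 1: edge derivatives preserve accessibility.** Let $P$ be accessible, with leftmost variable $\rho_x$. Let $F$ be the translate of $O$ ending at $x-n$. By induction from Eq. (12), for odd $n$,

$${\rm ad}^nF=A_{x-n}\pi_x+(\text{an operator on sites}<x).$$

For a sufficiently distant reference $R$, therefore,

$$[{\rm ad}^nF,PR]=-2A_{x-n}R\;\partial_xP.$$

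Since $n$ can be arbitrarily large, $\partial_xP$ is accessible. The right edge is treated symmetrically.

**Step 2: some nonconstant affine function is accessible.** Let $p$ be a nonconstant accessible polynomial of least degree. Translate it so that its extreme variables are $\rho_0$ and $\rho_r$. By Step 1, $\partial_0p$ and $\partial_rp$ are nonzero constants.

Suppose $p$ is not affine. Let $i\le i'$ be the first and last sites at which its derivative is nonconstant. By symmetry of the Hessian, all its first derivatives involve only sites in $[i,i']$. Put $y=\max(i'+1,\,r+1-i)$. The only nonconstant terms in $\Gamma(p,\tau_yp)$ are

$$-\partial_0p\;\partial_{i'}p\quad\text{if }y=i'+1,\qquad-\partial_rp\;\tau_y(\partial_ip)\quad\text{if }y=r+1-i.$$

At least one is present, and they involve disjoint sets of variables. So $\Gamma(p,\tau_yp)$ is accessible, nonconstant and of smaller degree, which is a contradiction. Hence $p=\sum_xa_x\rho_x+{\rm const}$, with $a\ne0$. Write $p_x=\tau_xp$.

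**Step 3: $p_xp_y\in\mathcal A_+$ for all $x,y$.** By Eq. (12), $c_n=[{\rm ad}^np_x,p_y]$ is a number. For odd $n$,

$$c_n=2\int_0^{2\pi}\frac{dk}{2\pi}\,\Big|\sum_za_ze^{ikz}\Big|^2\kappa^{2n}\cos k(x-y).$$

As $n\to\infty$ the weight concentrates at $k=\pi$, where the cosine is $\pm1$. So some $c_n$ is nonzero. Take the least such $n$, and distant references $R,R'$ for $p_x,p_y$. The Leibniz rule gives

$$[{\rm ad}^n(p_xR),\,p_yR']=c_nRR'.$$

Thus $RR'$ lies in $\mathcal M$, and it is a reference for $p_xp_y$.

**Step 4: closure under all derivatives.** Let $\mathcal A_-$ consist of the $P$ such that $Pp_N\in\mathcal A_+$ for all large $N$. Clearly $\mathcal A_+\mathcal A_-\subset\mathcal A_-$. Step 3 and property 2 give $\mathcal A_-\mathcal A_-\subset\mathcal A_+$.

For $P\in\mathcal A_+$ and large $N$, we have $\Gamma(p_xp_N,P)=p_N\Gamma(p_x,P)$. Hence $\Gamma(p_x,P)\in\mathcal A_-$. The operators $\Gamma(p_x,\cdot)$ are the translates of one nonzero, finitely supported, constant vector field. On any finite window, a triangular linear system expresses each $\partial_y$ through them. Therefore $\partial_y\mathcal A_+\subset\mathcal A_-$. Applying this to $Pp_N$ and using property 2 gives $\partial_y\mathcal A_-\subset\mathcal A_+$.

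So $\mathcal A=\mathcal A_++\mathcal A_-$ is an algebra closed under derivatives and translations. It is generated by the space $\mathcal U$ of its linear forms. To see this, suppose $q\in\mathcal A\setminus\mathbb R[\mathcal U]$ has least degree. Complete a basis of $\mathcal U$ by further linear coordinates $y_i$. All first derivatives of $q$ lie in $\mathbb R[\mathcal U]$, so by symmetry of the Hessian each $\partial q/\partial y_i$ is constant. Then $q$ differs from an element of $\mathbb R[\mathcal U]$ by a linear form. That form lies in $\mathcal A$, hence in $\mathcal U$, which is a contradiction.

Since $O\in\mathbb R[\mathcal U]$ is not shift invariant, there is $v=\sum_xv_x\rho_x\in\mathcal U$ with $\sum_xv_x=1$.

**Step 5: the remaining symmetry.** Suppose $\mathcal A_+\cap\mathcal A_-\ne\{0\}$. This intersection is closed under derivatives, so it contains $1$. Then $\mathcal A_-\subset\mathcal A_+$, and $\ell(v)=1$ contradicts property 3.

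The sum is therefore direct. The map $\sigma$ equal to $\pm1$ on $\mathcal A_\pm$ is an automorphism of $\mathcal A$. It commutes with translations and anticommutes with derivatives. For $v'\in\mathcal U$, it follows that $\sigma v'=c(v')-v'$, where $c$ is a translation-invariant linear functional. Applying $c$ to the identity

$$\sum_xv_x\,\tau_xv'=\sum_xv'_x\,\tau_xv$$

gives $c(v')=c(v)\sum_xv'_x$. Hence $\sigma$ is the substitution $\rho\to2u_*-\rho$, with $u_*=c(v)/2$.

It fixes $O$, because $O\in\mathcal A_+$. It also fixes $(v-u_*)^2$, which therefore lies in $\mathcal A_+$. Property 3 gives

$$0=\ell\big((v-u_*)^2\big)=2(u-u_*).$$

So $O$ is even about $u$, and the monitor is protected. This completes the proof of Proposition 3. ∎

## IV. From the algebra to the record

### A. Locality

We return to the ring. Let $\Lambda_r$ be the set of sites within distance $r$ of the origin. Let $\mathcal N_r$ be generated by the initial charges in $\Lambda_r$ and by the increments of $W_x,W'_x$ on $[0,1]$, for $x\in\Lambda_r$. Write $G^{(r)}=\mathbb E[G|\mathcal N_r]$.

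A *local variable* is a fixed polynomial in finitely many quantities of the form $P(\rho(t))$ or $Y_x(I)$. Here $P$ is a fixed local polynomial, $t\in[0,1]$ and $I\subset[0,1]$.

**Lemma 4.** For a local variable $G$ and $1\le p<\infty$, one has $\|G-G^{(r)}\|_p\le C_{G,p}\,e^{-r}$. The constant is uniform in $L$ and in the times involved.

The proof is in Appendix A.

For a fixed function $G$ of the initial charges and the noises, put $\ell_n(G)=\partial_u^n\mathbb E_uG$. If $G$ is $\mathcal N_r$-measurable, differentiating the Gaussian density gives

$$\ell_n(G)=|\Lambda_r|^{n/2}\,\mathbb E\left[G\,{\rm He}_n\!\left(Q_{\Lambda_r}/\sqrt{|\Lambda_r|}\right)\right],\qquad|\ell_n(G)|\le\sqrt{n!}\,|\Lambda_r|^{n/2}\|G\|_2.\tag{13}$$

Here ${\rm He}_n$ is the Hermite polynomial, and $Q_{\Lambda_r}$ is evaluated at time zero. Apply this to the differences $G^{(r+1)}-G^{(r)}$ and sum. For local variables and $n\le3$, we obtain

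$$|\ell_n(G)|\le C,\qquad|\ell_n(G-G^{(r)})|\le Ce^{-r/2}.\tag{14}$$

### B. Proof of Theorem 1

Choose $M\in\mathcal M$ with $\ell(M)\ne0$. As an operator, $M$ is a linear combination of words in $\mathcal L$ and the $O_x$. Apply it to the constant $1$. Words ending in $\mathcal L$ vanish, and words beginning with $\mathcal L$ have zero mean for every $u$. Hence some word satisfies

$$\ell\left(O_{x_1}\mathcal L^{n_1}O_{x_2}\cdots\mathcal L^{n_{m-1}}O_{x_m}\right)\ne0,\tag{15}$$

where each operator acts on everything to its right.

For $0\le t_1<\dots<t_m\le1$, let

$$c_L(s)=\ell_1\Big(\prod_iO_{x_i}(\rho(t_i))\Big),\qquad s_i=t_{i+1}-t_i.$$

By stationarity this depends only on the gaps $s_i$. Expand the last factor about $t_{m-1}$ by iterating Dynkin's formula $N$ times. Merge the main terms with the preceding factor, and repeat. Each remainder is an $N$-fold time integral of $\ell_1$ of a local variable, so Eq. (14) bounds it by $C|s|^N$. Thus, uniformly for large $L$,

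$$c_L(s)=\sum_{n_1+\dots+n_{m-1}<N}\ell\left(O_{x_1}\mathcal L^{n_1}\cdots\mathcal L^{n_{m-1}}O_{x_m}\right)\prod_i\frac{s_i^{n_i}}{n_i!}+O(|s|^N).$$

For $N$ large, Eq. (15) makes this polynomial nonzero. Its lowest homogeneous part is nonzero somewhere in the open positive orthant. Scaling a neighborhood of that point toward zero gives an open set of gaps, independent of $L$, on which $c_L$ has a fixed sign and is bounded away from zero.

Choose short disjoint intervals $I_i$ all of whose gaps lie in this set. The detector noises on these intervals are independent and centered. So $\ell_1(Z)$ is the integral of $c_L$ over $I_1\times\dots\times I_m$, and is bounded away from zero. ∎

## V. Conditional correlators

### A. Decoding the density and current

The single statistic of Theorem 1 suffices to estimate both the density and the nonlinear current, with errors that are no larger than white noise at nonzero wave number.

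**Proposition 5.** Let the monitor be unprotected, let $L$ be large, and let $P$ be $\rho_0$ or $j_0$. There is a polynomial $\widetilde P$ in the record on $[0,1]$ whose space-time translates satisfy

$$\mathbb E\Big|\sum_x\int f_x(t)\big[P_x(t)-\widetilde P_x(t)\big]dt\Big|^2\le C\|f\|^2+\frac{C}{L^4}\Big|\sum_x\int f_x(t)\,dt\Big|^2\tag{16}$$

for every deterministic $f\in L^1\cap L^2$.

The proof is in Appendix B.

### B. Upper bounds in Theorem 2(a)

Let $F$ be a real Schwartz function of time with $\sum_xF_x(t)=0$. Decompose it as $F=\psi+\dot b$, where

$$\hat\psi=\frac{\kappa^2}{\omega^2+\kappa^2}\hat F,\qquad\hat b=\frac{-i\omega}{\omega^2+\kappa^2}\hat F.\tag{17}$$

The conservation law gives

$$\rho(F)=\rho(\psi)-\sum_x\int\nabla b_x\,\big(j_x\,dt+\sqrt2\,dW_x\big).$$

Estimate this by replacing $\rho$ and $j$ with their decoders and dropping the stochastic integral. Both $\psi$ and $\nabla b$ have zero spatial sum, so Eq. (16) yields

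$$\overline{\rm Var}(\rho(F)|\mathbf m)\le C\left(\|\psi\|^2+\|\nabla b\|^2\right)=C\sum_k\int\frac{d\omega}{2\pi}\frac{\kappa^2|\hat F|^2}{\omega^2+\kappa^2}.\tag{18}$$

Since $F$ is arbitrary, the spectral measure has a density for $k\ne0$, and the density obeys the upper bound in Eq. (4).

For the total charge and $T\ge2$, use Eq. (16) with $f_x(t)=1/(T-1)$ on $[0,T-1]$. The error is at most $C(L/T+L^{-2})$, which suffices for $T\le L^3$. For $T<2$, use the prior variance $L$.

To estimate from the past alone, put $\theta(t)=\min\{1,(t+T+1)/T\}$ and $f_x=L^{-1/2}e^{-ikx}$. Integration by parts gives

$$\hat\rho_k(0)=\frac1T\int_{-T-1}^{-1}\hat\rho_k(t)\,dt+\sum_x\nabla f_x\int_{-T-1}^0\theta\,dJ_x.$$

Use the decoders for $t\le-1$, and omit the last unit of time. The omitted term is centered and has variance $O(\kappa^2)$. The total error is at most $C[1/T+(T+1)\kappa^2]$, which is $O(\kappa)$ for $T=1/\kappa$.

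### C. Lower bounds in Theorem 2(a)

Let $H_x(t)$ be smooth and compactly supported in time, and put $\psi_x=H_{x-1}-H_x$. The pair $(\rho+\epsilon\psi,Y)$ solves Eqs. (1) and (2) once $W_x$ and $W'_x$ are given the adapted drifts

$$\frac{\epsilon\dot H_x+j_x(\rho)-j_x(\rho+\epsilon\psi)}{\sqrt2}\qquad\text{and}\qquad\sqrt\gamma\,\big[O_x(\rho)-O_x(\rho+\epsilon\psi)\big].$$

Brownian motion with an adapted drift $\alpha$ has relative entropy at most $\frac12\mathbb E\int|\alpha|^2dt$ with respect to Wiener measure [16]. Apply this conditionally on the history before the shift begins. Then the law of $(\rho+\epsilon\psi,Y)$ has relative entropy $D_\epsilon\le\frac12\epsilon^2\mathcal I+O(|\epsilon|^3)$ with respect to that of $(\rho,Y)$, where

$$\mathcal I=\sum_x\int\mathbb E\left[\tfrac12(\dot H_x-\partial_\psi j_x)^2+\gamma(\partial_\psi O_x)^2\right]dt\le C\left(\|\dot H\|^2+\|\psi\|^2\right).\tag{19}$$

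Here $\partial_\psi=\sum_y\psi_y\partial_y$.

The squared Hellinger distance is at most the relative entropy. Cauchy–Schwarz therefore gives, for any square-integrable $X$,

$$|\mathbb E^\epsilon X-\mathbb EX|^2\le2\left(\mathbb E^\epsilon X^2+\mathbb EX^2\right)D_\epsilon,$$

where $\mathbb E^\epsilon$ refers to the shifted law. Take $X=\rho(F)-\mathbb E[\rho(F)|\mathbf m]$. The shift leaves the record fixed, so it adds exactly $\epsilon\langle F,\psi\rangle$ to $X$. Letting $\epsilon\to0$ gives

$$\overline{\rm Var}(\rho(F)|\mathbf m)\ge\frac{\langle F,\psi\rangle^2}{2\mathcal I}.\tag{20}$$

By truncation in time, we may use the $\psi$ of Eq. (17), with $\sum_xH_x=0$. Then $\langle F,\psi\rangle$ and $\|\dot H\|^2+\|\psi\|^2$ both equal the sum on the right of Eq. (18), without its constant. This proves the lower bound on $S$.

Integration over $\omega$ gives $\overline{\rm Var}(\hat\rho_k(0)|\mathbf m)\ge c\kappa$. Restricting the record to the past can only increase this variance.

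For $Q$, work on $[0,T]$ with $\psi\equiv1$ and $\dot H=0$. Shifting the initial state adds $\epsilon^2L/2$ to the relative entropy, so $\mathcal I\le CL(1+T)$. The charge moves by $\epsilon L$. The same argument gives $\overline{\rm Var}(Q|\mathbf m_{[0,T]})\ge cL/(1+T)$, completing part (a).

### D. Protected monitors

For $\lambda=0$, the unconditional structure factor is $S_0=2\kappa^2/(\omega^2+\kappa^4)$, and conditioning gives $S\le S_0$.

If $O$ is even about $u$, then $(\rho,Y)$ and $(2u-\rho,Y)$ have the same law. The conditional mean of every charge is $u$. So $S=S_0$ and $\overline{\rm Var}(Q|\mathbf m)=L$.

If $O$ is shift invariant, the record depends only on the detector noise and the modes $k\ne0$. These are independent of $Q$. Moreover $\sum_y\partial_yO_x=0$, so

$$\partial_\psi O_x=\sum_y(\psi_y-\psi_x)\,\partial_yO_x,\qquad\partial_\psi j_x=-\nabla\psi_x.$$

Equation (19) improves to $\mathcal I\le C(\|\dot H\|^2+\|\nabla\psi\|^2)$. Taking $\hat\psi=S_0\hat F$ in Eq. (20) gives $S\ge cS_0$. This proves Theorem 2. ∎

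## VI. Discussion

For the lattice Burgers equation with local polynomial monitors, the scaling of the conditional density correlations is decided by symmetry, whatever the scaling dimension of the monitor. For $O=\rho_0$, Theorem 2 confirms in this model, up to constants, the prediction of Ref. [4] that diffusive and KPZ dynamics share the same conditional structure factor. For gradients, it shows that a negative linear eigenvalue does not make the KPZ behavior stable.

We can estimate the size of the effect, although the following calculation is heuristic. Linearize Eq. (1) about $u$, so that the mode $k$ is Doppler shifted by $\lambda u\sin k$. The Fisher information about $u$ in a gradient record, per site and unit time, is then

$$\gamma_{\rm eff}=\frac12\int\frac{dk\,d\omega}{(2\pi)^2}\left[\partial_u\ln(1+\gamma\kappa^2S_0)\right]^2\simeq\frac{\lambda^2\gamma^2}{8}\qquad(\gamma\to0).$$

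In renormalization-group language, gradient monitoring generates density monitoring at second order. Combined with the eigenvalue $3/2$ found in Ref. [4], this suggests a crossover length of order $\gamma^{-4/3}$.

Our theorems give two-sided bounds, and do not establish convergence to a Gaussian field or the dependence of the constants on $\gamma$. The charges are continuous, so the sharpening transition of discrete particles is outside their scope. For even monitors of linear diffusion, the record can still carry information about $|Q|$. Theorem 2(b) does not determine the rate at which that is learned, which is the non-Abelian exponent of Ref. [4]. Theorem 2(a) does show that any nonzero $\lambda$ removes this protection, even when only $\rho^2$ is recorded at $u=0$.

## Appendix A: Locality

We prove Lemma 4. Let $\rho'$ be the solution obtained by resampling all initial charges and noises outside $\Lambda_r$. Both $\rho$ and $\rho'$ are stationary. For $|x|\le r-1$, the noises cancel in $\delta_x=\rho_x-\rho'_x$, so

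$$|\delta_x(t)|\le\int_0^tK_x(s)\sum_{|y-x|\le1}|\delta_y(s)|\,ds,\qquad K_x=C\Big(1+\sum_{|y-x|\le1}\big(|\rho_y|+|\rho'_y|\big)\Big).$$

Stationarity gives $\|K_x(s)\|_q+\|\delta_x(s)\|_q\le C\sqrt q$ for all $q\ge1$. Iterate the inequality $n=r-|x|$ times, and apply Hölder's inequality to the $n+1$ factors. For $t\le1$,

$$\|\delta_x(t)\|_p\le\frac{3^n}{n!}\left(C\sqrt{p(n+1)}\right)^{n+1}\le C_pe^{-n}.$$

Let $G'$ be the resampled version of $G$. Since $G$ is built from polynomials, another use of Hölder's inequality gives $\|G-G'\|_p\le Ce^{-r}$. The expectation of $G'$ given the original data is $G^{(r)}$, so Jensen's inequality finishes the proof. ∎

## Appendix B: The decoder

We prove Proposition 5.

**Step 1: matching three derivatives.** Take $Z$ from Theorem 1. By an affine change with bounded coefficients, arrange that $\ell_0(Z)=0$ and $\ell_1(Z)=1$. Put

$$Z_i=\prod_{m=0}^{i-1}\tau_{3mr}Z,\qquad i=0,1,2,3.$$

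Replacing each factor by the corresponding translate of $Z^{(r)}$ changes $\ell_n(Z_i)$ by $O(e^{-r/2})$ for $n\le3$. To see this, increase the localization radius one step at a time, and apply Lemma 4, Hölder's inequality and Eq. (13).

The localized factors are independent, so their expectations multiply for every mean density. By the Leibniz rule and Eq. (14), the matrix $(\ell_n(Z_i))_{0\le n,i\le3}$ is within $O(e^{-r/2})$ of a bounded triangular matrix with diagonal $1,1,2,6$.

Fix $r$ large. For all large $L$, this matrix has a bounded inverse. There is therefore a combination $\widetilde P=\sum_ic_iZ_i$, with bounded coefficients, such that $G=P-\widetilde P$ satisfies

$$\ell_0(G)=\ell_1(G)=\ell_2(G)=\ell_3(G)=0.\tag{B1}$$

Lemma 4 and Eq. (14) apply to $G$, uniformly in $L$.

**Step 2: removing the fresh noise.** Let $g=\mathbb E[G|\rho(0)]$, and denote space-time translates by $G_x(t)$ and $g_x(t)$. By the Markov property, the variables

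$$N(t)=\sum_xf_x(t)\big[G_x(t)-g_x(t)\big]$$

are orthogonal at times more than one unit apart. Lemma 4 gives $\sum_x|{\rm Cov}(G,\tau_xG)|\le C$. Since $\mathbb EG=0$ and conditional expectation is an orthogonal projection,

$$\mathbb E|N(t)|^2\le\mathbb E\Big|\sum_xf_x(t)G_x(t)\Big|^2\le C\sum_x|f_x(t)|^2.$$

Hence $\mathbb E|\int N\,dt|^2\le C\|f\|^2$. It remains to treat $g$, which inherits Eq. (B1) and the bound $\|g-g^{(r)}\|_2\le Ce^{-r}$.

**Step 3: projection onto block charges.** Let $\mathcal G_r$ be generated by $Q_{\Lambda_r}$ and the charges outside $\Lambda_r$. These $\sigma$-fields decrease with $r$. Put $\bar g_r=\mathbb E[g|\mathcal G_r]$, so that $\bar g_0=g$. We claim that

$$\|\bar g_r\|_2\le C|\Lambda_r|^{-2}.$$

If $h$ involves only charges in $\Lambda_s$, with $s\le r$, Eq. (13) gives

$$\mathbb E[h|\mathcal G_r]=\sum_{n\ge0}\frac{\ell_n(h)}{n!\,|\Lambda_r|^{n/2}}\,{\rm He}_n\!\left(Q_{\Lambda_r}/\sqrt{|\Lambda_r|}\right).$$

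Comparison with the same expansion at $r=s$ shows that the terms with $n\ge4$ have total norm at most $(|\Lambda_s|/|\Lambda_r|)^2\|h\|_2$. Apply this to $g^{(0)}$ and to the differences $g^{(s)}-g^{(s-1)}$, and sum over $s\le r$. The result is $O(|\Lambda_r|^{-2})$.

The terms with $n\le3$ in the expansion of $g^{(r)}$ are exponentially small, by Eqs. (14) and (B1). So is $g-g^{(r)}$. This proves the claim.

**Step 4: time integration.** Define $\|V\|_{-1}=\sup_\Phi\mathbb E[V\Phi]/(\mathbb E\,\Gamma(\Phi,\Phi))^{1/2}$. For square-integrable $V_t$ with $\mathbb E[V_t|Q]=0$, the Kipnis–Varadhan inequality [15,17] reads

$$\mathbb E\Big|\int V_t(\rho(t))\,dt\Big|^2\le2\int\|V_t\|_{-1}^2\,dt.\tag{B2}$$

We recall why it holds for time-dependent $V_t$. For polynomial $V_t$, smooth in $t$, solve $-\mathcal L_0\Phi_t=V_t$, where $\mathcal L_0$ is the generator at $\lambda=0$. Add Itô's formulas for $\Phi_t$ along the forward and reversed processes. The boundary terms, time derivatives and terms proportional to $\lambda$ cancel. This expresses $2\int V_t\,dt$ as the sum of two martingale increments, each with second moment $2\int\|V_t\|_{-1}^2dt$. The general case follows by density, since on a finite ring $\mathcal L_0$ has a spectral gap at fixed $Q$.

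Take $r'=2r+1$ and $h=\bar g_r-\bar g_{r'}$, so that $\mathbb E[h|\mathcal G_{r'}]=0$. The Gaussian Poincaré inequality at fixed block charge, followed by the discrete Poincaré inequality on an interval, gives

$$|\mathbb E[h\Phi]|\le\|h\|_2\,|\Lambda_{r'}|\Big(\sum_{x,\,x+1\in\Lambda_{r'}}\mathbb E(\mathsf d_x\Phi)^2\Big)^{1/2}.$$

Each bond belongs to at most $|\Lambda_{r'}|$ translates of the block. Cauchy–Schwarz and Step 3 then give

$$\Big\|\sum_xf_x\tau_xh\Big\|_{-1}\le|\Lambda_{r'}|^{3/2}\|h\|_2\Big(\sum_x|f_x|^2\Big)^{1/2}\le C|\Lambda_r|^{-1/2}\Big(\sum_x|f_x|^2\Big)^{1/2}.$$

This is summable along $r=0,1,3,7,\dots$, up to the point where the block fills the ring. By Eq. (B2), the contribution of $g-\mathbb E[g|Q]$ to Eq. (16) is at most $C\|f\|^2$.

The remainder $\mathbb E[g|Q]$ is constant in space and time. By Step 3 its norm is at most $CL^{-2}$, which gives the last term of Eq. (16). ∎
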